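\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{\textit{Theorem}}
\newtheorem{lemma}{\textit{Lemma}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{obs}{\textit{Observation}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Xin}{\boldsymbol{X}_{\text{init}}}
\newcommand{\Xgo}{\boldsymbol{X}_{\text{goal}}}
\newcommand{\GS}{GSE$^\star$}

\title{Convergence Rates of Generalized Shape Expansion-Based Motion Planning Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Generalized Shape Expansion (GSE) is a sampling-based motion planner that connects vertices through overlapping collision-free regions. Ramkumar, Zinage and Ghosh showed that a modification, \GS, is asymptotically optimal when the constant in its connection radius is large enough. We remove the condition on the radius. In particular GSE itself, if not stopped at its first solution, is asymptotically optimal. We then prove almost sure rates for the excess path length after $n$ iterations of either algorithm in dimension $d\ge2$. If the free-space is a connected Lipschitz domain, the excess is $O(n^{-2/(3d-1)})$, and an example attains this order. If the obstacles are disjoint convex bodies in the interior of the workspace, it is $O((\log n/n)^{1/d})$. If these bodies are also smooth, it is at most $n^{-\beta_d}$ up to logarithmic factors, where $\beta_2=5/8$ and $\beta_d=(2d+2)/(2d^2+d)$ for $d\ge3$. A single spherical obstacle shows that this exponent is exact.
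\end{abstract}

\section{Introduction}
An autonomous vehicle has limited time in which to plan its motion. It is therefore useful to know how quickly the paths of a planner improve, and not only that they improve eventually.

For sampling-based planners, Karaman and Frazzoli \cite{kf} established asymptotic optimality of PRM$^\star$ and RRG with a connection radius of order $(\log n/n)^{1/d}$. Solovey and Kleinbort \cite{sk} obtained near-optimality with a radius of order $n^{-1/d}$. Janson et al.\ \cite{fmt} proved that, in an obstacle-free cube, the probability that FMT$^\star$ or PRM$^\star$ misses a fixed tolerance decays polynomially in $n$. Among obstacles, quantitative results usually compare with the best path of a prescribed clearance $\delta$ \cite{jip,tsao}. Tsao, Solovey and Pavone \cite{tsao} reach a factor $1+\epsilon$ with $O((\epsilon\delta)^{-d})$ deterministic samples. When clearance $\delta$ costs $O(\delta)$ in length, this gives an error $O(n^{-1/(2d)})$ from the true optimum. For the related task of estimating geodesic distances on a smooth manifold, where edges may leave the set, Aaron and Bodart \cite{ab} obtained an error of order $(\log n/n)^{2/(3d)}$.

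Another family of planners surrounds each vertex by a collision-free region, either a ball \cite{se} or, in the GSE algorithm, a larger `generalized shape'. Ramkumar, Zinage and Ghosh \cite{rzg} introduced \GS, which supplements GSE with RRG-type edges of radius $\gamma(\log n/n)^{1/d}$. Their main theorem \cite[Theorem 2]{rzg}, the closest earlier result to ours, gives asymptotic optimality for $\gamma$ above a threshold. It gives no rate for the cost. They also assert that GSE is not asymptotically optimal.

In this paper, with path length as the cost, we show that \GS\ is asymptotically optimal for every $\gamma\ge0$, and that the probability of missing a fixed tolerance decays exponentially. This includes the pseudocode given for GSE in \cite{rzg}, so the negative assertion there does not hold for that pseudocode. Our main results are the almost sure bounds below on the excess over the true optimum. They hold for all parameter values, in the environments of Definition \ref{def:env}.
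\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Environment & Upper bound & Lower bound in one such environment\\ \hline
Lipschitz & $Cn^{-2/(3d-1)}$ (Theorem \ref{thm:lip}) & $c\,n^{-2/(3d-1)}$ (Theorem \ref{thm:pen})\\
Convex & $C(\log n/n)^{1/d}$ (Theorem \ref{thm:convex}) & no matching bound claimed\\
Smooth convex & $n^{-\beta_d}\log^{K}n$ (Theorem \ref{thm:smooth}) & $n^{-\beta_d}\log^{-K}n$ (Theorem \ref{thm:ball})\\ \hline
\end{tabular}
\end{center}
Here $c,C,K$ are constants and
\begin{equation}\label{eq:beta}
\beta_2=\frac58,\qquad \beta_d=\frac{2d+2}{d(2d+1)}\quad(d\ge3).
\end{equation}
All three exponents exceed the values $1/(2d)$ and $2/(3d)$ quoted above. The comparison is per sample and does not concern running time, since GSE graphs can be dense. Note that $\beta_d>1/d$, so the error among smooth convex obstacles is smaller than the spacing of the samples. At this scale most of the useful samples are steered to other positions, and $\beta_d$ reflects the frequency with which they escape steering.

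Section \ref{sec:problem} describes the problem. Section \ref{sec:alg} recalls the algorithms and proves asymptotic optimality. The upper bounds are proved in Section \ref{sec:upper} and the lower bounds in Section \ref{sec:lower}. Section \ref{sec:concl} concludes.

\section{Problem Description}\label{sec:problem}
\subsection{Path Planning Problem}
Let $\mathbb X=[0,1]^d$ with $d\ge2$. The obstacles $O_1,\dots,O_m$ are nonempty compact subsets of $\mathbb X$, and the free-space is the open set $F=(0,1)^d\setminus\bigcup_iO_i$. We write $\rho_i(x)=\dist(x,O_i)$ and $\rho=\min_i\rho_i$, and $B(x,r)$ is an open ball. Two distinct points $\Xin,\Xgo\in F$, the \emph{terminals}, are given. A path is \emph{feasible} if it is rectifiable, lies in $F$ and joins the terminals. We assume that one exists, and let $c^\star$ be the infimum of the lengths of feasible paths.

\begin{definition}\label{def:env}
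The environment is called
\begin{itemize}
\item \emph{Lipschitz} if $F$ is connected and, near each boundary point and in suitable orthonormal coordinates, is the region above the graph of a Lipschitz function;
\item \emph{convex} if the $O_i$ are pairwise disjoint convex subsets of $(0,1)^d$ with nonempty interiors;
\item \emph{smooth convex} if it is convex and, for some $r_*>0$, each point of each $\partial O_i$ lies on a closed ball of radius $r_*$ contained in $O_i$. This holds for $C^2$ boundaries.
\end{itemize}
\end{definition}
Each class contains the next.

\subsection{Asymptotic Optimality and Rates}
Let $Y_n$ be the length of the shortest path between the terminals in the graph built in $n$ iterations, or $\infty$ if there is none. Asymptotic optimality means that $Y_n\to c^\star$ almost surely.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the planning problem and the parameters of the algorithm. We write $A\lesssim B$ for $A\le CB\log^Cn$. An event holds \emph{with high probability} (w.h.p.) if it fails with probability $O(n^{-c})$. In the proofs of rates, $n$ is a large power of two and $s=n^{-1/d}$. A bound that holds w.h.p.\ then holds almost surely for all large powers of two, by the Borel--Cantelli lemma. Since $Y_n$ is nonincreasing, it extends to all large $n$ after a change of constants.

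\subsection{Problem Statement}
We ask for which parameters \GS\ is asymptotically optimal, and how fast $Y_n-c^\star$ decays in each class of environments.

\section{The GSE and \GS\ Algorithms}\label{sec:alg}
\subsection{Description of the Algorithms}
For $x\in F$, let $\nu_i(x)$ be the unit vector pointing to $x$ from a nearest point of $O_i$. Ties are broken by a fixed measurable rule throughout. Let $\theta_i(x)$ be the largest angle between $-\nu_i(x)$ and $q-x$ over $q\in O_i$. The \emph{generalized shape} about $x$ is
\[
S_x=\bigcap_{i=1}^m\big\{p:\ |p-x|<\rho_i(x)\ \text{ or }\ \angle(-\nu_i(x),p-x)>\theta_i(x)\big\}.
\]
This is the set of \cite[Algorithm 2]{rzg}, with cases of equality excluded so that it misses the closed obstacles. It is star-shaped about $x$ and contains $B(x,\rho(x))$. A ray from $x$ can leave it only at one of the distances $\rho_i(x)$. Points $q,q'\in F$ are \emph{adjacent} if $S_q\cap S_{q'}\cap[q,q']\ne\emptyset$. This holds when $q'\in S_q$, and it implies $[q,q']\subset F$.

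The \GS\ algorithm \cite[Algorithm 3]{rzg} has parameters $\gamma\in[0,\infty)$ and $\eta\in(0,\infty]$. It builds undirected graphs $\mathbb G_j$ with vertex sets $\mathbb V_j$, starting from the two terminals and no edges. Iteration $j$ consists of the following steps.
\begin{enumerate}
\item Draw an independent uniform sample $x_j\in F$, and find its nearest vertex $v_j\in\mathbb V_{j-1}$.
\item If $x_j\in S_{v_j}$, put $w_j=x_j$. Otherwise let $w_j$ be the point where $[v_j,x_j]$ leaves $S_{v_j}$. In that case we call $w_j$ \emph{steered}, with \emph{parent} $v_j$.
\item If $|x_j-v_j|<\eta$, put $a_j=x_j$. Otherwise $a_j$ is given by a second steering rule, whose form will not matter.
\item Add $w_j$ and $a_j$ to the vertex set, discarding a point that is not in $F$. Join $w_j$ to all adjacent vertices of $\mathbb V_{j-1}$.
\item Join $a_j$ to all vertices in $S_{a_j}\cap B(a_j,r_j)$, where $r_j=\min\{\gamma(\log|\mathbb V_j|/|\mathbb V_j|)^{1/d},\eta\}$.
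\end{enumerate}
The GSE algorithm \cite[Algorithm 1]{rzg} is the case $\gamma=0$, $\eta=\infty$. \emph{All results below hold for every fixed $\gamma$ and $\eta$.}

We call the vertices $w_j$ \emph{primary}. Every edge joins adjacent vertices, so $Y_n\ge c^\star$. Conversely, two adjacent vertices are joined whenever one is primary and the other is primary or a terminal.

\subsection{Asymptotic Optimality for Every Connection Radius}
The first lemma adapts the chain-of-balls argument used for RRT by Kleinbort et al.\ \cite{kl}.

\begin{lemma}\label{lem:chain}
Let $z_0=\Xin,z_1,\dots,z_k$ satisfy $|z_l-z_{l-1}|\le\delta$ and $B(z_l,8\delta)\subset F$, and let $0<b\le\delta$. Let $T$ be the first time by which samples have fallen in $B(z_1,b),\dots,B(z_k,b)$ in this order. Then $T$ has an exponential tail, and these $k$ samples are primary vertices that form a path from $\Xin$ in $\mathbb G_T$.
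\end{lemma}
\begin{proof}
The time $T$ is a sum of $k$ geometric variables. Suppose a vertex $q\in B(z_{l-1},b)$ is present when a sample $x\in B(z_l,b)$ arrives. Both $q$ and the nearest vertex $v$ are within $3\delta$ of $x$, and so are at distance at least $4\delta$ from the obstacles. Thus $x\in S_v\cap S_q$, which makes $x$ primary and joins it to $q$.
\end{proof}

\begin{theorem}\label{thm:ao}
In every environment with a feasible path, and for every $\epsilon>0$, there are $C_\epsilon,c_\epsilon>0$ with $\mathbb P(Y_n>c^\star+\epsilon)\le C_\epsilon\exp(-c_\epsilon n)$. In particular, $Y_n\to c^\star$ almost surely.
\end{theorem}
\begin{proof}
Take a feasible path of length at most $c^\star+\epsilon/2$. By compactness it has clearance $8\delta$ for some $\delta>0$. Choose $z_0,\dots,z_k=\Xgo$ along it as in Lemma \ref{lem:chain}, and put $b=\min\{\delta,\epsilon/(4k)\}$. The last of the $k$ samples is adjacent to $\Xgo$. Hence $Y_T\le c^\star+\epsilon/2+2kb\le c^\star+\epsilon$.
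\end{proof}

\begin{obs}
The proof does not use the vertices $a_j$, so it also applies if they are omitted. Theorem \ref{thm:ao} contradicts \cite[Theorem 1]{rzg} when the latter is read as a statement about \cite[Algorithm 1]{rzg}. The proof of \cite[Lemma 1]{rzg} lets the run end once the goal is reached, whereas the pseudocode continues to add vertices and edges.
\end{obs}

\section{Rate of Convergence of the \GS\ Algorithm}\label{sec:upper}
From now on the environment is Lipschitz.

\subsection{Preliminary Estimates}
We use the following standard inequality (see Freedman \cite{fr}).

\begin{lemma}\label{lem:mart}
Let $Z_j\in[0,M]$ be adapted to a filtration $(\mathcal F_j)$. For $a\ge b>0$,
\[
\mathbb P\Big(\sum_{j\le n}Z_j\ge a,\ \sum_{j\le n}\mathbb E[Z_j\mid\mathcal F_{j-1}]\le b\Big)\le(\mathrm eb/a)^{a/M}.
\]
Thus w.h.p., simultaneously for polynomially many such sums, $\sum Z_j\le C(b+M\log n)$ whenever the conditional means add up to at most $b$.
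\end{lemma}
\begin{proof}
Rescale so that $M=1$. Apply Markov's inequality to the supermartingale $\exp\big(t\sum Z_j-(\mathrm e^t-1)\sum\mathbb E[Z_j\mid\mathcal F_{j-1}]\big)$ with $\mathrm e^t=a/b$.
\end{proof}

The next lemma contains the geometry we need. Transversal vector fields as in (a) are a standard tool \cite{hmt}. Bounds on total curvature like that in (b) are known for shortest paths on convex surfaces \cite{bkz}.

\begin{lemma}\label{lem:geo}
(a) There is a smooth compactly supported vector field $\xi$, zero at the terminals, such that $\bar B(x+\delta\xi(x),\delta)\subset F$ for all $x\in\bar F$ and all small $\delta>0$. In particular, $\vol(F\cap B(x,r))\ge cr^d$ for $x\in\bar F$ and $r\le\sqrt d$.

(b) A shortest curve in $\bar F$ between the terminals exists and has length $c^\star$. Its unit-speed parametrization $\sigma$ satisfies $|\sigma(t)-\sigma(t')|\ge c|t-t'|$, and $\sigma'$ has bounded variation.
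\end{lemma}
\begin{proof}
(a) Near a boundary point, a long enough constant vector in the upward direction of the Lipschitz graph has the required property. Near an interior point, the zero vector has it. Cover $\bar F$ by finitely many such neighbourhoods, with vectors $u_l$, so that those of the first kind avoid the terminals. Put $\xi=\sum\chi_lu_l$ for a subordinate partition of unity $(\chi_l)$. If $|z|\le1$, the point $x+\delta(\xi(x)+z)$ is reached from $x$ by the successive moves $\delta\chi_l(x)(u_l+z)$. Each move with $\chi_l(x)>0$ ends in $F$.

(b) A shortest curve exists by the Arzel\`a--Ascoli theorem. The map $x\mapsto x+\delta\xi(x)$ makes it feasible and multiplies its length by at most $1+C\delta$, so its length is $c^\star$. If $x,x'\in\bar F$ and $\delta=2|x-x'|$ is small, the polygon $x,\ x+\delta\xi(x),\ x'+\delta\xi(x'),\ x'$ lies in $\bar F$ and has length at most $C|x-x'|$. Minimality now gives $|t-t'|\le C|\sigma(t)-\sigma(t')|$.

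Let $\psi:(0,c^\star)\to\mathbb R^d$ be smooth and compactly supported, with $|\psi|\le1$. By (a), $\sigma+\delta(\xi\circ\sigma+\psi)$ is feasible. The derivative of its length at $\delta=0$ is therefore nonnegative:
\[
-\int\sigma'\cdot\psi'\le\int\sigma'\cdot(\xi\circ\sigma)'\le c^\star\operatorname{Lip}(\xi).
\]
The supremum of the left side over $\psi$ is the total variation of $\sigma'$.
\end{proof}

We fix $\sigma$ and write $\sigma_\delta=\sigma+\delta\,\xi\circ\sigma$. For small $\delta$, this is a feasible path of clearance $\delta$ with $c|t-t'|\le|\sigma_\delta(t)-\sigma_\delta(t')|\le2|t-t'|$.

\begin{lemma}\label{lem:cost}
Let $0=t_0<\dots<t_k=c^\star$ and $q_l=\sigma(t_l)+z_l$, with $z_0=z_k=0$. The polygon $q_0,\dots,q_k$ has length at most
\[
c^\star+C\max_l|z_l|+\sum_l\frac{|z_l-z_{l-1}|^2}{2(t_l-t_{l-1})}.
\]
\end{lemma}
\begin{proof}
Let $\tau_l=t_l-t_{l-1}$, and let $e_l$ be the mean of $\sigma'$ on $[t_{l-1},t_l]$. From $|e_l|\le1$ and $|u|\le(|u|^2+\tau_l^2)/(2\tau_l)$ we get
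\[
|q_l-q_{l-1}|\le\tau_l+e_l\cdot(z_l-z_{l-1})+|z_l-z_{l-1}|^2/(2\tau_l).
\]
Sum the middle terms by parts, noting that $\sum|e_{l+1}-e_l|$ is at most the variation of $\sigma'$.
\end{proof}

\begin{lemma}\label{lem:reg}
There are constants $A_0,A\ge1$ such that, with $j_0=\lceil A_0\log n\rceil$ and $R_j=A(\log n/j)^{1/d}$, the following hold w.h.p.
\begin{enumerate}
\item[(a)] $a_j=x_j$ for all $j>j_0/2$.
\item[(b)] For $j_0<j\le n$ and $z\in F$, the ball $B(z,R_j)$ contains at least two samples $x_i$ with $j/2<i<j$. Hence $|x_j-v_j|<R_j$, wherever $x_j$ falls.
\item[(c)] For $j_0<j\le n$, every ball of radius $R_j$ contains at most $C\log^2n$ vertices of $\mathbb V_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We may assume $\eta<\infty$. Since $F$ is connected, Lemma \ref{lem:chain} applies, with $b<\eta/2$, to a chain ending at each point of a finite $\eta/2$-net of $F$. So the first time at which every point of $F$ is closer than $\eta$ to a vertex has an exponential tail. Take $A_0$ large.

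(b) Cover $F$ by $O(n)$ balls of radius $R_j/2$ centred in $F$. Unless one ball contains $F$, the number of the indicated samples in each is binomial with mean at least $cA^d\log n$. Take $A$ large and use a union bound.

(c) A vertex created at iteration $i>j_0$ is within $R_i$ of $x_i$. So for each ball of radius $R_j$ there is $z\in n^{-1}\mathbb Z^d\cap\mathbb X$ such that iteration $i\in(j_0,j]$ adds a vertex to the ball only if $x_i\in B(z,4R_i)$. For fixed $z$, the expected number of such $i\le n$ is at most $C\sum R_i^d\le C\log^2n$. Apply Lemma \ref{lem:mart}, and note that $|\mathbb V_{j_0}|\le C\log n$.
\end{proof}

We call the event in Lemma \ref{lem:reg} the \emph{regular event}, and put $R=R_{n/2}$. On this event,
\begin{equation}\label{eq:primary}
n/2<j\le n\ \text{ and }\ \rho(x_j)\ge2R\quad\Longrightarrow\quad x_j\text{ is primary},
\end{equation}
because then $\rho(v_j)>R>|x_j-v_j|$.

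\subsection{Lipschitz Environments}
Moving a vertex along the optimal path costs almost nothing. We therefore look for samples in thin neighbourhoods of arcs, rather than in balls. Thin strips are used in a similar way for random geometric graphs in \cite{diaz}.

\begin{theorem}\label{thm:lip}
In a Lipschitz environment, almost surely $Y_n\le c^\star+Cn^{-2/(3d-1)}$ for all large $n$.
\end{theorem}
\begin{proof}
Let $h=n^{-2/(3d-1)}$, so that $R=o(h)$. Divide $[0,c^\star]$ into $2N+1$ equal intervals of length between $h/2$ and $h$, and let $I_1,\dots,I_N$ be the even-numbered ones. Let $D_k$ be the smaller of $h$ and the distance from $\sigma_{10h}(I_k)$ to $\{x_j:n/2<j\le n\}$. This arc has diameter at least $ch$. For $r\le h$, its $r$-neighbourhood therefore lies in $F$ and has volume at least $chr^{d-1}$. As $nh^{(3d-1)/2}=1$,
\[
\mathbb P(D_k\ge uh^{3/2})\le\exp(-cu^{d-1})\qquad(0<u\le h^{-1/2}).
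\]
Hence $\mathbb ED_k^2\le Ch^3$, $\mathbb ED_k^4\le Ch^6$, and w.h.p.\ $D_k<h$ for all $k$.

If $|k-l|>C$, the $h$-neighbourhoods of the two arcs are disjoint. The events that two disjoint sets contain no sample are negatively correlated, since $1-p-p'\le(1-p)(1-p')$. Integrating over the two radii gives $\operatorname{Cov}(D_k^2,D_l^2)\le0$. So $\sum D_k^2$ has variance at most $CNh^6$, and Chebyshev's inequality gives $\sum D_k^2\le Ch^2$ with probability $1-O(h)$.

Choose samples $q_k$ and times $t_k\in I_k$ with $|q_k-\sigma_{10h}(t_k)|=D_k$. Add the terminals at the two ends, with $D_0=D_{N+1}=0$. We have $\rho(q_k)\ge9h$, so these samples are primary by \eqref{eq:primary}. Consecutive points are at most $8h$ apart, and so are joined. In Lemma \ref{lem:cost} we have $|z_k|\le Ch$, $|z_k-z_{k-1}|\le Ch^2+D_k+D_{k-1}$ and $t_k-t_{k-1}\ge h/2$. Therefore
\[
Y_n-c^\star\le Ch+\frac Ch\Big(Nh^4+\sum_kD_k^2\Big)\le Ch.\qedhere
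\]
\end{proof}

\subsection{Convex Environments}
In a convex environment, $\rho_i$ is a convex function with gradient $\nu_i$ outside $O_i$, and $\theta_i<\pi/2$. So the $i$-th condition in the definition of $S_x$ holds whenever $\nu_i(x)\cdot(p-x)\ge0$. Fix $\lambda>0$ such that the obstacles are more than $10\lambda$ from each other and from $\partial\mathbb X$, and each $O_i$ contains a ball $B(o_i,2\lambda)$.

\begin{lemma}\label{lem:bridge}
In a convex environment, let $\epsilon>0$ be small, and let $q,q'\in F$ satisfy $|q-q'|<\lambda$ and
\[
(\nu_i(q')-\nu_i(q))\cdot(q'-q)\le\epsilon\quad\text{for all }i.
\]
Then either $q$ and $q'$ are adjacent, or there is a vector $z$ with $|z|\le C\epsilon$ such that the closed $\epsilon$-neighbourhood of $[q,q']+z$ lies in $F\cap S_q\cap S_{q'}$.
\end{lemma}
\begin{proof}
If $\rho(q)\ge\lambda$, the points are adjacent. Otherwise $\rho_i(q)<\lambda$ for one $i$. All points below are within $2\lambda$ of $q$, so the other obstacles and $\partial\mathbb X$ play no role. Put $P=\nu_i(q)\cdot(q'-q)$ and $P'=\nu_i(q')\cdot(q-q')$. If either is nonnegative, the points are adjacent. Otherwise both are at least $-\epsilon$, since $P+P'\ge-\epsilon$.

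The supporting hyperplane at the nearest point shows that $\nu_i(x)\cdot(x-o_i)\ge2\lambda$ for $x\notin O_i$. Hence $z=2\epsilon(q-o_i)/\lambda$ has inner product at least $2\epsilon$ with both $\nu_i(q)$ and $\nu_i(q')$. Every $p$ in the stated neighbourhood then satisfies $\nu_i(q)\cdot(p-q)\ge-\epsilon+2\epsilon-\epsilon=0$, and likewise for $q'$.
\end{proof}

\begin{theorem}\label{thm:convex}
In a convex environment, almost surely $Y_n\le c^\star+C(\log n/n)^{1/d}$ for all large $n$.
\end{theorem}
\begin{proof}
We work on the regular event. By Lemma \ref{lem:reg}(b) and \eqref{eq:primary}, each $p\in F$ with $\rho(p)\ge3R$ has a primary vertex within distance $R$.

\emph{A partition adapted to the bends of the path.} Let $f_0=\sigma_{3R}$, extended by constants to $\mathbb R$, and let $f_i=\rho_i\circ f_0$. By Lemma \ref{lem:geo}, $f_0'$ has variation at most $C$. So does each $f_i'$. Indeed, if $f_0$ is replaced by a piecewise linear interpolant, then $f_i$ is convex on each piece, and at a breakpoint $f_i'$ decreases by at most the size of the jump of $f_0'$. Since $f_i'$ vanishes near $\pm\infty$, its variation is at most twice that of $f_0'$. The bound passes to the limit by lower semicontinuity of the variation.

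Let $\mu$ be the sum of the measures $|f_0''|,\dots,|f_m''|$ and Lebesgue measure on $[0,c^\star]$, so that $\mu(\mathbb R)\le C$. Write $3I$ for the closed concentric triple of an interval $I$. Partition $[0,c^\star]$ into the maximal dyadic subintervals $I$ with $|I|\,\mu(3I)\le R$. These have $|I|\le\sqrt R$. We claim that
\begin{equation}\label{eq:whit}
\sum_I R/|I|\le C.
\end{equation}
By maximality, $R/|I|\le2\mu(3\hat I)$, where $\hat I$ is the dyadic interval of twice the length containing $I$. Repeatedly select a shortest remaining $I$, and remove all remaining $J$ for which $3\hat J$ meets $3\hat I$. At most $C$ of these have any given length $2^k|I|$, so their terms add up to at most $CR/|I|\le C\mu(3\hat I)$. The selected sets $3\hat I$ are disjoint, which proves \eqref{eq:whit}.

\emph{A path in the graph.} For each interior partition point $t$, choose a primary vertex within $R$ of $f_0(t)$. Use the terminals at the ends. Let $q,q'$ correspond to $I=[t,t']$. The choice of $I$ gives $|f_i(2t-t')-2f_i(t)+f_i(t')|\le R$ for $0\le i\le m$. So $2q-q'$ is within $4R$ of $f_0(2t-t')$, and for $i\ge1$ convexity gives
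\[
\nu_i(q)\cdot(q'-q)\ge\rho_i(q)-\rho_i(2q-q')\ge f_i(t')-f_i(t)-6R.
\]
Adding the symmetric inequality shows that Lemma \ref{lem:bridge} applies with $\epsilon=12R$. If $q,q'$ are not adjacent, insert a primary vertex within $R$ of $(q+q')/2+z$. It is joined to both, and it is within $CR$ of $\sigma((t+t')/2)$. Lemma \ref{lem:cost} and \eqref{eq:whit} give $Y_n-c^\star\le CR+C\sum_IR^2/|I|\le CR$.
\end{proof}

\begin{obs}
The promenade problem of \cite{rzg} has one square obstacle. In that problem GSE therefore has error $O(\sqrt{\log n/n})$ almost surely.
\end{obs}

\subsection{Smooth Convex Environments}
In a smooth convex environment, for $x,p\notin O_i$,
\begin{equation}\label{eq:semi}
0\le\rho_i(p)-\rho_i(x)-\nu_i(x)\cdot(p-x)\le|p-x|^2/(2r_*).
\end{equation}
The left inequality is convexity and holds for all $p$. The right one follows from $\rho_i(p)\le|p-o|-r_*$, where $o=x-(\rho_i(x)+r_*)\nu_i(x)$ is the centre of the inner ball at the point nearest to $x$. By \eqref{eq:semi}, Lemma \ref{lem:bridge} applies to any two nearby points of $F$, with any small $\epsilon\ge|q-q'|^2/r_*$. Define
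\[
\Lambda(h)=h^2s^{-5/2}\quad(d=2),\qquad\Lambda(h)=h^{d+1/2}s^{-d-1}\quad(d\ge3).
\]
Then $\Lambda(n^{-\beta_d})=1$. Since $1/d<\beta_d<2/d$, both $R^2/h$ and $h/s$ are $O(n^{-c})$ when $h$ equals $n^{-\beta_d}$ up to logarithmic factors.

We need primary vertices at distance of order $h$ from the obstacles, where \eqref{eq:primary} does not apply. We obtain them from pairs of samples in which the first protects the second from being steered.

\begin{lemma}\label{lem:key}
In a smooth convex environment, let $h=n^{-\beta_d}\log^Kn$ with $K$ a large constant. W.h.p., every segment of length at least $2\sqrt h$ whose $5h$-neighbourhood lies in $F$ has a primary vertex of $\mathbb G_n$ within distance $2h$.
\end{lemma}
\begin{proof}
Rounding the endpoints to a grid leaves polynomially many segments $\Gamma$, each of length at least $\sqrt h$ and with its $4h$-neighbourhood in $F$. Fix one. It suffices to bound by $\exp(-\log^2n)$ the probability that the regular event holds and no primary vertex is within $h$ of $\Gamma$. Condition on the first $n/2$ samples, assuming Lemma \ref{lem:reg}(c) for $j=n/2$.

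\emph{Independent trials.} Choose $M\ge c\sqrt h/R$ disjoint balls $B(z,5R)$ centred on the middle third of $\Gamma$, and put $\alpha=R/\log^5n$. For each ball choose $p\in\Gamma\cap B(z,R/2)$ at distance at least $10\alpha$ from all $v\in\mathbb V_{n/2}$, and from those of the spheres $\partial B(v,\rho(v))$ that have radius at most $R$. This is possible because $O(\log^2n)$ vertices are relevant, and each excludes a length $O(\sqrt{\alpha R})$ of $\Gamma$.

Let $x,x'$ be the first two samples after time $n/2$ that fall in $B(z,5R)$. They are independent and uniform on $F\cap B(z,5R)$, independently for different balls. Call the ball \emph{successful} if
\[
x,x'\in B(p,3\alpha),\qquad x'\in S_x,\qquad\dist(x',\Gamma)\le h.
\]
On the regular event, $x'$ is then a primary vertex of $\mathbb G_n$. To see this, note that both samples arrive by time $n$, and that samples outside $B(z,5R)$ create no vertex in $B(z,4R)$ during $(n/2,n]$. So the nearest vertex $v$ to $x$ belongs to $\mathbb V_{n/2}$. A point steered from $v$ is at a distance $\rho_i(v)<R$ from it, and $\rho_i(v)=\rho(v)$ because the obstacles are separated. That point thus lies on one of the avoided spheres. The sample $x$ itself is inserted, by Lemma \ref{lem:reg}(a). When $x'$ arrives, $x$ is the only vertex in $B(p,10\alpha)$, and hence is nearest to $x'$. Since $x'\in S_x$, no steering occurs.

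\emph{Probability of success.} We show that the successful pairs $(x,x')$ have volume at least $c\alpha^dh^d$ if $d\ge3$, and at least $c\alpha^{5/2}h^{3/2}$ if $d=2$. If $\rho(p)\ge9\alpha$, the condition $x'\in S_x$ is automatic, and the volume is at least $c\alpha^{d+1}h^{d-1}$, which is larger. Otherwise $\rho=\rho_i$ near $p$ for one $i$, and $4h\le\rho(p)<9\alpha$. Let $\nu=\nu_i(p)$, and let $e$ be a unit vector along $\Gamma$ with $\nu\cdot e\ge0$.

For $d\ge3$, take $x\in B(p,\alpha)$ with $-4h<\nu\cdot(x-p)<-3h$, and $x'$ within $h$ of $[p,p+\alpha e]$. By \eqref{eq:semi} and $\alpha^2=o(h)$,
\[
0<\rho(x)\le\rho(p)-2h,\qquad\rho(x')\ge\rho(p)-h.
\]
Another use of \eqref{eq:semi} gives $\nu_i(x)\cdot(x'-x)\ge h-C\alpha^2>0$, so $x'\in S_x$. These pairs have volume at least $c\,\alpha^{d-1}h\cdot\alpha h^{d-1}$.

For $d=2$, apply \eqref{eq:semi} to $p$ and $p-\sqrt h\,e/4\in\Gamma$. This gives $\nu\cdot e\le C(\alpha/\sqrt h+\sqrt h)=o(1)$. So the points $x=p+te+u\nu$ with $0\le t\le\alpha$ and $\alpha/2\le u\le\alpha$ fill an area at least $c\alpha^2$. They satisfy $\rho(x)\ge u+4h$. Take $x'$ within $h$ of $\{p+t'e:t\le t'\le t+\sqrt{\alpha h}\}$. Then
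\[
|x'-x|\le\sqrt{u^2+\alpha h}+h\le u+2h<\rho(x),
\]
so $x'\in S_x$. These pairs have volume at least $c\,\alpha^2\cdot h\sqrt{\alpha h}$.

Dividing by $CR^{2d}$ gives a lower bound $p_0$ on the probability of success, with $\Lambda(h)\lesssim Mp_0$. The implied power of $\log n$ does not depend on $K$, and $\Lambda(h)\ge\log^{2K}n$. For large $K$, all balls fail with probability at most $\exp(-Mp_0)\le\exp(-\log^2n)$.
\end{proof}

\begin{theorem}\label{thm:smooth}
In a smooth convex environment there is a constant $K$ such that, almost surely, $Y_n\le c^\star+n^{-\beta_d}\log^Kn$ for all large $n$.
\end{theorem}
\begin{proof}
We first compare $\sigma$ with its chords. By Lemma \ref{lem:bridge}, two points of $F$ at small distance $l$ are joined in $F$ either by a segment, or by two segments meeting within $Cl^2$ of their midpoint. The length is at most $l+Cl^3$. Apply this to $\sigma_\delta(t)$ and $\sigma_\delta(t+\tau)$ for small $\tau$, and let $\delta\to0$. Minimality gives $\tau\le l+Cl^3$ for $l=|\sigma(t+\tau)-\sigma(t)|$. If $e$ is the mean of $\sigma'$ on $[t,t+\tau]$, then $\int_t^{t+\tau}|\sigma'-e|^2=\tau-l^2/\tau\le C\tau^3$. By the Cauchy--Schwarz inequality, $\sigma$ is within $C\tau^2$ of its linear interpolant on this interval.

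Take $h$ as in Lemma \ref{lem:key}, and assume its conclusion. Divide $[0,c^\star]$ into an odd number of equal intervals of length between $8\sqrt h$ and $9\sqrt h$. For each even-numbered interval $[t,t']$, translate the chord $[\sigma(t),\sigma(t')]$ by $C_1h\,\xi(\sigma(t))$. For large $n$, the translate is within $C_2h$ of $\sigma_{C_1h}$, where $C_2$ does not depend on $C_1$. Taking $C_1=C_2+5$, Lemma \ref{lem:key} supplies a primary vertex within $Ch$ of $\sigma([t,t'])$. These vertices and the terminals form a polygon with $O(h^{-1/2})$ sides, each of length between $7\sqrt h$ and $28\sqrt h$. By Lemma \ref{lem:cost}, its length is at most $c^\star+Ch$.

Suppose the ends $q,q'$ of a side are not adjacent. Apply Lemma \ref{lem:bridge} with $\epsilon=Ch\ge5h$, and then Lemma \ref{lem:key} to the middle third of $[q,q']+z$. This gives a primary vertex that is joined to both $q$ and $q'$ and lies within $Ch$ of the middle third of $[q,q']$. The detour adds at most $Ch^2/\sqrt h$ to the length. Summing over the sides gives $Y_n\le c^\star+Ch$.
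\end{proof}

\section{Lower Bounds on the Cost of the Returned Path}\label{sec:lower}
\subsection{The Ball and Peninsula Problems}
We rescale the workspace to $\mathbb X=[-4,4]^d$, which affects only constants. Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis, $\Xin=2\mathbf e_d$ and $\Xgo=-2\mathbf e_d$. Each of our two problems has a single obstacle.
\begin{itemize}
\item In the \emph{ball problem}, $O_1=\bar B(0,1)$. This environment is smooth convex.
\item In the \emph{peninsula problem}, $O_1$ consists of the wall $\mathbb X\setminus(-3,3)^d$ and the points of $\mathbb X$ at distance at most $1$ from the ray $\{t\mathbf e_1:t\ge0\}$. This environment is Lipschitz.
\end{itemize}
Define the \emph{height} $y(x)=|x|-1$. In $F$ we have $\rho\le y$, with equality in the ball problem. Let $\phi(x)$ be the angle between $x$ and $\mathbf e_d$. For $0<\phi<\pi$, write $x=(\zeta\sin\phi,|x|\cos\phi)$, where $\zeta\in\mathbb R^{d-1}$ and $|\zeta|=|x|$. The curves of constant $\zeta$ are the \emph{meridians}.

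Given a small $h>0$ and an integer $N\ge h^{-1/3}$, put
\[
\ell=\pi/(3N),\qquad b=\ell\sqrt h,\qquad H=C_0(h+b),
\]
where $C_0\ge1$ is fixed in Lemma \ref{lem:tube}. Divide $[\pi/3,2\pi/3]$ into $N$ equal parts, with interiors $J_1,\dots,J_N$.

\begin{definition}
A \emph{cell} is a nonempty set of the form
\[
Q=\{x\in F:\ \phi(x)\in J_k,\ |\zeta(x)-z|\le C_0b,\ y(x)\le H\},\qquad z\in b\mathbb Z^{d-1}.
\]
A \emph{tube} is a collection of $\lceil N/2\rceil$ cells with distinct indices $k$. A path \emph{crosses} $Q$ if it has an open subarc of length at least $\ell$ in $Q$.
\end{definition}
In both applications $\ell\le C\sqrt h$, so $\ell^2\le Cb$. A cell then lies in a cylinder of length $C\ell$ and radius $Cb$ around a chord of a meridian.

\begin{lemma}\label{lem:tube}
In both problems $c^\star=2\sqrt3+\pi/3$. If $C_0$ is large enough, there is a deterministic family of at most $\exp(C_0N)$ tubes such that every feasible path of length at most $c^\star+h$ crosses all the cells of one of them.
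\end{lemma}
\begin{proof}
Given a feasible path, consider the subarc that ends at its first visit to $\phi=2\pi/3$ and starts at its last earlier visit to $\phi=\pi/3$. Each terminal is at distance $\sqrt3$ from the nearer of these cones, so the rest of the path has length at least $2\sqrt3$. Let $x(t)$ be the unit-speed parametrization of the subarc, and let $e_\phi$ be the unit vector along the meridians. Then $\dot\phi=\dot x\cdot e_\phi/|x|$, so
\[
1-\dot\phi=\frac{y(x)}{|x|}+\frac{|\dot x-e_\phi|^2}{2|x|}.
\]
Integration gives $c^\star\ge2\sqrt3+\pi/3$. Equality is attained in $\bar F$ by two tangent segments and a circular arc through $-\mathbf e_1$. If the path has length at most $c^\star+h$, the same identity gives $\int y\le Ch$ and $\int|\dot x-e_\phi|^2\le Ch$. Since $\zeta$ is constant on meridians, $|\dot\zeta|\le C|\dot x-e_\phi|$. So $\zeta$ has total variation at most $C\sqrt h\le CNb$.

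Define in the same way a subarc traversing each $J_k$. These subarcs occur in order and have length at least $\ell$. Let $z_k\in b\mathbb Z^{d-1}$ be nearest to the value of $\zeta$ at the start of the $k$-th. Then $\sum|z_{k+1}-z_k|\le CNb$, and $z_1$ has $O(b^{1-d})$ possible values, where $1/b\le N^3$. So there are at most $\exp(CN)$ possible sequences $(z_k)$.

By Markov's inequality, on at least half of the subarcs the variation of $\zeta$ is at most $Cb$ and $\int y\le Ch\ell$. Such a subarc has a point of height at most $Ch$. Since $y=|\zeta|-1$, its interior lies in the cell given by $k$ and $z_k$, provided that $C_0$ is large. There are at most $2^N$ choices for the set of indices.
\end{proof}

Let $j_1=\lceil h^{-1/4}\rceil$. For $j_1<j\le n$, we shall give $w_j$ and $a_j$ \emph{weights} in $[0,1]$ determined by the first $j$ samples. Let $m_j(Q)$ be the conditional expectation, given the first $j-1$ samples, of the weight that iteration $j$ places in $Q$.

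\begin{lemma}\label{lem:crit}
There is a constant $\epsilon_0>0$ with the following property. Let $h\le n^{-c}$, and suppose that w.h.p.\ every cell $Q$ satisfies:
\begin{enumerate}
\item[(i)] if $Q$ contains no vertex of $\mathbb V_{j_1}$ and is crossed by a path of $\mathbb G_n$ without repeated vertices, then its total weight is at least $1$;
\item[(ii)] $\sum_{j_1<j\le n}m_j(Q)\le\epsilon_0$.
\end{enumerate}
Then w.h.p.\ $Y_n>c^\star+h$.
\end{lemma}
\begin{proof}
If (i) holds and $Y_n\le c^\star+h$, some tube of Lemma \ref{lem:tube} has weight at least $N/2-2j_1-2\ge N/3$. By Lemma \ref{lem:mart}, the probability that this happens together with (ii) is at most $\exp(C_0N)(3\mathrm e\epsilon_0)^{N/6}$. For small $\epsilon_0$ this is at most $\exp(-N)$.
\end{proof}

Below we work on the regular event, and sums over $j$ are restricted to $j_1<j\le n$. A point steered from $v$ lies on $\partial B(v,\rho(v))$, in the direction of a sample in $B(v,R_j)$. A coordinate of a uniform unit vector has density proportional to $(1-u^2)^{(d-3)/2}$. Hence the conditional probability that $w_j$ is steered from a given vertex $v$ into a given slab of width $t$ is at most
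\begin{equation}\label{eq:slab}
CR_j^d\sqrt{t/\rho(v)}\quad(d\ge2),\qquad\text{and at most}\qquad CR_j^d\,t/\rho(v)\quad(d\ge3).
\end{equation}
We also use repeatedly that $\sum_{i\le j}R_i^{\,p}\lesssim R_j^{\,p-d}$ for fixed $p\le d$. In particular, $\sum_jR_j^{\,p}\lesssim s^{p-d}$.

\subsection{Cost in the Peninsula Problem}
\begin{theorem}\label{thm:pen}
In the peninsula problem, almost surely $Y_n\ge c^\star+c\,n^{-2/(3d-1)}$ for all large $n$.
\end{theorem}
\begin{proof}
Let $h=\kappa n^{-2/(3d-1)}$ with $\kappa$ a small constant, and choose $N$ so that $12C_0h\le\ell\le13C_0h$. Then $\ell\ge6H$ and $b\le Ch^{3/2}$. Since $3/(3d-1)>1/d$, we have $b/s=O(n^{-c})$. Give each point $v$ the weight $\min\{1,\rho(v)/H\}$.

\emph{Condition (i).} Every ray from a point $x\in F$ meets the wall. So $\theta_1(x)=\pi$ and $S_x=B(x,\rho(x))$. An edge $[u,u']$ therefore has length at most $\rho(u)+\rho(u')$, and it contains a point $q$ that lies in both balls. Every point $p$ of the edge has $\rho(p)\ge|p-q|$, so at most a length $2H$ of the edge lies in a cell $Q$. A crossing of $Q$ thus contains whole edges, with both ends in $Q$, of total length at least $\ell-4H\ge2H$. Each vertex belongs to at most two of them. Hence $\sum_{v\in\mathbb V_n\cap Q}\rho(v)\ge H$, which gives (i).

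\emph{Condition (ii).} Vertices that are samples contribute at most $Cn\ell b^{d-1}\le C\kappa^{(3d-1)/2}$, with $C$ independent of $\kappa$. This is less than $\epsilon_0/2$ for small $\kappa$.

For steered vertices, put $t_j=\min\{R_j,h\}\ge s$. The parent $v$ of a point $w_j\in Q$ is within $R_j$ of $Q$ and has $\rho(v)\le R_j$. By Lemma \ref{lem:reg}(c), the number of possible parents is $\lesssim h/t_j$. We have $\rho(w_j)\le2\rho(v)$, and $Q$ lies in a slab of width $Cb$. By \eqref{eq:slab}, each parent contributes at most
\[
CR_j^d\sqrt{b/\rho(v)}\,\min\{1,2\rho(v)/H\}\le CR_j^d\sqrt{bt_j}/h.
\]
The total is $\lesssim\sum_jR_j^d\sqrt{b/t_j}\lesssim\sqrt{b/s}$, which tends to zero polynomially. Lemma \ref{lem:crit} completes the proof.
\end{proof}

\subsection{Cost in the Ball Problem}
Let $h=n^{-\beta_d}\log^{-K}n$. Choose $N$ so that $K_0\sqrt h\le\ell\le2K_0\sqrt h$, where the constant $K_0$ is large enough that $\ell\ge12\sqrt H$. Then $b\le Ch$ and $h\le H\le Ch$. Call iteration $j$ \emph{late} if $R_j^2\le h$. Call a vertex \emph{old} if it is present before the first late iteration. By Lemma \ref{lem:reg}(c), the number of old vertices within $C\sqrt h$ of a cell is $\lesssim1$.

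\begin{lemma}\label{lem:steer}
In the ball problem, let $j>j_1$ and write $x,v,w$ for $x_j,v_j,w_j$. Suppose $|x-v|<R_j$.
\begin{enumerate}
\item[(a)] $y(x)\le y(w)+2R_j^2$.
\item[(b)] If $j$ is late, $w$ is steered and $y(v)\ge y(w)+4h$, then $|x-w|\le y(w)(y(w)+4h)/(2h)$.
\item[(c)] If $x\in S_v$ and $|x-v|\ge y(v)$, then $y(v)\le2y(x)+2R_j^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $g(t)$ be the height at distance $t\in[0,R_j]$ along the ray from $v$ through $x$. Then $0\le g''\le2$. If $w$ is steered, then $g'(0)<0$, so $g'\le2R_j$. This proves (a).

In (b), put $\Delta=y(v)-y(w)\ge4h$. The mean of $g'$ on $[0,y(v)]$ is $-\Delta/y(v)$, and $2R_jy(v)\le2h\le\Delta/2$. So on all of $[0,R_j]$,
\[
g'\le-\frac{\Delta}{y(v)}+2R_j\le-\frac{\Delta}{2y(v)}\le-\frac{2h}{y(w)+4h}.
\]
The claim follows because $y(x)>0$.

In (c), the ray is outside the cone of $v$. So $g'(0)\ge-\cos\theta_1(v)=-\sqrt{1-|v|^{-2}}\ge-\sqrt{2y(v)}$. Convexity gives $y(x)\ge y(v)-R_j\sqrt{2y(v)}\ge y(v)/2-R_j^2$.
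\end{proof}

\begin{lemma}\label{lem:rare}
In the ball problem, let $p_j(Q)$ be the conditional probability that $w_j\in Q$, given the first $j-1$ samples. W.h.p., every cell satisfies
\[
\sum_jp_j(Q)\lesssim n^{-c}+\Lambda(h),
\]
with a power of $\log n$ that does not depend on $K$.
\end{lemma}
\begin{proof}
There are polynomially many pairs $(Q,j)$, so each use of Lemma \ref{lem:mart} below holds for all of them at once.

Suppose $j$ is not late and $w_j\in Q$. Then $x_j$ is within $CR_j$ of a fixed point of $Q$, and it has height at most $CR_j^2$ by Lemma \ref{lem:steer}(a). These iterations contribute at most $C\sum_jR_j^{d+1}\lesssim j_1^{-1/d}$.

Now let $j$ be late and $w_j\in Q$. The vertex $v=v_j$ is within $R_j$ of $Q$, and $R_j\le C\ell$. There are three cases.

\emph{Case 1: $y(v)\le5H$ and $w_j$ is not steered.} For a given $v$, we need $x_j\in Q\cap B(v,R_j)$, which has probability at most $CR_jh^{d-1}$. If $v$ was created at a late iteration $i<j$, then $x_i$ is within $2R_i$ of $Q$ and has height at most $7H$. This has probability at most $C\ell hR_i^{d-2}$. By Lemma \ref{lem:mart}, the number of possible $v$, including old ones, is $\lesssim1+\ell h/R_j^2$. This case contributes
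\[
\lesssim\sum_j(1+\ell h/R_j^2)R_jh^{d-1}\lesssim(h/s)^{d-1}+\ell h^ds^{-d-1}.
\]

\emph{Case 2: $y(v)\le5H$ and $w_j$ is steered.} Now $v$ is within $5H$ of $Q$. For a given $v$, the sample must lie in $B(v,R_j)$ at height at most $3H$, which has probability at most $ChR_j^{d-1}$.

To count the possible $v$, we trace their ancestors. Put $u_0=v$. As long as $u_k$ was first created by steering at a late iteration, from a parent of height less than $y(u_k)+4h$, let $u_{k+1}$ be that parent. The $u_k$ are distinct, $y(u_k)\le5H+4kh$, and $|u_{k+1}-u_k|=y(u_{k+1})$. The first $\log^3n$ of them would lie in $B(v,R_n)$, so by Lemma \ref{lem:reg}(c) the sequence stops within $C\log^2n$ steps. Its last vertex is old, or is a sample, or is within $Ch\log^4n$ of a sample by Lemma \ref{lem:steer}(b). Thus $v$ is within $Ch\log^4n$ of an old vertex or a sample.

By Lemma \ref{lem:mart}, the number of old vertices and samples within $Ch\log^4n$ of $Q$ is $\lesssim1+n\ell h^{d-1}$. By Lemma \ref{lem:reg}(c), each accounts for at most $C\log^2n$ vertices $v$. This case contributes
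\[
\lesssim(1+n\ell h^{d-1})\sum_jhR_j^{d-1}\lesssim h/s+\ell h^ds^{-d-1}.
\]

\emph{Case 3: $y(v)>5H$.} By Lemma \ref{lem:steer}(b) and (c), $w_j\in\bar B(v,y(v))$ and $|x_j-w_j|\le Ch$. This ball touches the obstacle at $f=v/|v|$. Since its centre is $f+y(v)f$,
\[
|w_j-f|^2\le2y(v)\,f\cdot(w_j-f)\le2y(v)H.
\]
Put $\omega(v)=\sqrt{hy(v)}$. Then $x_j$ is within $C\omega(v)$ of $f$ and within $Ch$ of $Q$. For a given $v$, this has probability at most $Ch^{d-1}\omega(v)$. If $d\ge3$, fix a hyperplane $\Pi$ through the origin that contains the meridian of $Q$. Since $v=|v|f$, we also have $\dist(v,\Pi)\le C_1\omega(v)$ for a constant $C_1$.

Let $U_j$ be the set of points of $F$ within $R_j$ of $Q$ that, if $d\ge3$, satisfy this last inequality. On $U_j$ we have $\omega\le\sqrt{2hR_j}$. This case contributes at most $Ch^{d-1}\sum_jW_j$, summed over late $j$, where
\[
W_j=\sum_{v\in\mathbb V_{j-1}\cap U_j}\omega(v).
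\]
For $d=2$, Lemma \ref{lem:reg}(c) gives $W_j\lesssim(\ell/R_j)\sqrt{hR_j}$. The contribution is $\lesssim\ell h^{3/2}s^{-5/2}\le C\Lambda(h)$.

For $d\ge3$, fix $j$. We bound the conditional mean of the amount that a late iteration $i<j$ adds to $W_j$. Since $\vol(U_j)\le C\ell R_j^{d-2}\sqrt{hR_j}$, the sample $x_i$ adds at most $C\ell hR_j^{d-1}\le C\ell hR_i^{d-1}$ on average. A steered point $w_i\in U_j$ has a parent $u$ within $2R_i$ of $Q$, and the number of such $u$ is $\lesssim\ell/R_i$. Since $y(w_i)\le2y(u)$, we have $\omega(w_i)\le2\omega(u)$, and $w_i$ lies in a slab of width $C\omega(u)$ about $\Pi$. By \eqref{eq:slab}, the parent $u$ adds on average at most
\[
CR_i^d\,\omega(u)^2/y(u)=ChR_i^d.
\]
The conditional means therefore add up to $\lesssim\sum_{i<j}\ell hR_i^{d-1}\lesssim\ell h/R_j$. Lemma \ref{lem:mart} and the bound on old vertices give $W_j\lesssim\sqrt{hR_j}+\ell h/R_j$. The contribution is $\lesssim(h/s)^{d-1/2}+\ell h^ds^{-d-1}$.

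Finally, $h/s=O(n^{-c})$ and $\ell h^ds^{-d-1}\le C\Lambda(h)$ for all $d\ge2$. Adding the contributions proves the lemma.
\end{proof}

\begin{theorem}\label{thm:ball}
In the ball problem there is a constant $K$ such that, almost surely, $Y_n\ge c^\star+n^{-\beta_d}\log^{-K}n$ for all large $n$. Consequently,
\[
\lim_{n\to\infty}\frac{\log(Y_n-c^\star)}{\log n}=-\beta_d\quad\text{almost surely}.
\]
\end{theorem}
\begin{proof}
Give $w_j$ the weight $1$, and give $a_j$ the weight $\min\{1,4r_j/\ell\}$.

A segment in the shell $0\le y\le H$ has length at most $3\sqrt H\le\ell/4$. A crossing of $Q$ therefore contains whole edges, with both ends in $Q$, of total length at least $\ell/2$. Suppose $Q$ contains no vertex of $\mathbb V_{j_1}$. If it contains a primary vertex, its weight is at least $1$. Otherwise each of these edges was created in step 5 of an iteration $j>j_1$ with $a_j\in Q$, and has length at most $r_j$. Each $j$ accounts for at most two of them, so $\sum_{j:\,a_j\in Q}4r_j/\ell\ge1$. This proves condition (i) of Lemma \ref{lem:crit}.

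By Lemma \ref{lem:reg}(a), $|\mathbb V_j|\ge j/2$ for $j>j_1$, so $r_j\le CR_j$. Since $\vol(Q)\le C\ell h^{d-1}$, the points $a_j$ contribute at most $C\sum_jR_jh^{d-1}\lesssim(h/s)^{d-1}$ to $\sum_jm_j(Q)$. With Lemma \ref{lem:rare}, this gives $\sum_jm_j(Q)\lesssim n^{-c}+\log^{-2K}n$. Condition (ii) follows for large $K$, and Lemma \ref{lem:crit} gives the lower bound. The limit follows from Theorem \ref{thm:smooth}.
\end{proof}

\begin{obs}
The upper bounds hold for $\gamma=0$, and the lower bounds hold for every $\gamma$. In the ball and peninsula problems, the additional edges of \GS\ therefore leave the exponent of convergence of GSE unchanged.
\end{obs}

\section{Conclusion}\label{sec:concl}
For path length, \GS\ is asymptotically optimal with any connection radius constant, and so is GSE when it is allowed to keep running. We have determined the worst-case order of their error over Lipschitz environments, and their worst-case exponent over smooth convex environments. Among disjoint convex bodies in the interior of the workspace, including polytopes, the error is $O((\log n/n)^{1/d})$. Whether this last exponent can be improved, and which logarithmic factor is correct in the ball problem, are left open.

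\begin{thebibliography}{99}
\bibitem{fr} D.~Freedman, ``Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product,'' \emph{Ann. Probab.}, vol.~1, 1973.
\end{thebibliography}

\end{document}
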